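# How Many Agents Must Be Attacked? Exact Limits of Adversarial Attacks on Cooperative Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents pool their observations to reduce regret over $T$ rounds. Zuo et al. (2023) showed that several cooperative algorithms suffer linear regret when the rewards of one or a few agents are manipulated at logarithmic cost. We determine how far such attacks extend to other algorithms, for Gaussian rewards. In the homogeneous setting, attacking $f$ agents forces expected regret $T^{f/M-\varepsilon}$ on every asymptotically optimal algorithm, on suitable instances. Conversely, one asymptotically optimal algorithm has regret $O(T^{f/M}+C)$ for every $f\ge1$ and every attack cost $C$, knowing neither. In the heterogeneous setting, we identify exactly the target sets that force regret $T^{1-o(1)}$ on all asymptotically optimal algorithms, and we find the sharp constant in the attack cost. Finally, for every system of arm sets, a linear program gives the least attack-free regret compatible with any prescribed table of regret exponents, one for each target set and victim.

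## 1 Introduction

In CMA2B, $M$ agents repeatedly choose among $K$ stochastic arms and share what they observe [2, 3]. Sharing lets the group explore each suboptimal arm once, rather than once per agent. This reduces the total regret from $O(MK\log T)$ to $O(K\log T)$.

The saving requires agents to rely on one another's data, and Zuo et al. [1] showed how an attacker can exploit this. When all agents have the same arms, manipulating a single agent at cost $O(K\log T)$ steers the whole group to a chosen arm. When arm sets differ, a few well-chosen target agents mislead many others.

These results concern three particular algorithms: CO-UCB, UCB-TCOM and DPE2. They do not say how much of the vulnerability is forced by cooperation itself, and [1] leaves open whether the cost is optimal. We ask: *how much damage can a given set of target agents force on every algorithm that enjoys the benefit of cooperation?*

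The answer is a power of $T$ whose exponent can be computed exactly. It also reverses the picture suggested by [1], where heterogeneity is an obstacle for the attacker. Against the best asymptotically optimal algorithm, one target agent causes regret $O(T^{1/M})$ in a homogeneous system, but can cause $T^{1-o(1)}$ in a heterogeneous one.

**Our Contributions.** Call an algorithm *efficient* if its attack-free regret has the optimal leading constant on every instance.

- In Section 3, for homogeneous settings, we find the optimal exponent of the probability of linear regret, as a function of the number $f$ of target agents and of the cost. The best worst-case exponent of expected regret among efficient algorithms is exactly $f/M$. One anytime algorithm, Veto-UCB, attains these exponents for all $f$ at once.
- In Section 4.2, for heterogeneous settings, we determine which agents must be attacked to mislead every efficient algorithm. We also give a sharp threshold $c_*\log T$ for the cost. For the objective of [1], this threshold is $\Omega(K\log T)$.
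- In Section 4.3, we drop efficiency and determine the whole trade-off between attack-free regret and regret under attack. For example, protecting a homogeneous system against $f$ target agents multiplies its attack-free regret by exactly $M/(M-f)$.

Proofs are in the appendix.

**Related Work.** Reward attacks on one agent were introduced in [4, 5]. S. Zuo [6] showed that the optimal cost against UCB is roughly $\sqrt{\log T}$. If all observations may be altered, any algorithm can be attacked at a cost proportional to its regret by simulating another instance [7, 8]. Our attacks start from that idea, but can carry out the simulation only on the target agents.

Most defenses restrict the attacker. Additive bounds in the corruption are known when corruption precedes the action, including for heterogeneous CMA2B [9]. For one agent, Jin and Zhou [10] obtain such a bound together with the Lai–Robbins constant. Other defenses use observations known to be clean [11, 12], and malicious agents are studied in [13, 14].

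The closest defense is DeMABAR [15]. Given a bound $\alpha<1/2$ on the attacked fraction, its regret is of order $\log^2T/(1-2\alpha)$. So it was already known that a minority of agents cannot mislead every algorithm. That guarantee also covers networks and unlimited cost, which ours do not. Our results concern logarithmic regret, need no honest majority, and match in both exponents and leading constants.

Our lower bounds use the change of measure of Lai and Robbins [16], and our linear program is of Graves–Lai type [17]. Fan and Glynn [18] proved that efficient algorithms have polynomial regret tails. At zero attack cost, the exponent in Theorem 1 reduces to theirs. Baek and Farias [19] found the optimal constant for heterogeneous arm sets and showed that it forces the least advantaged agents to do the exploration. Lemma 5 is an in-probability form of their observation. Comparing an optimistic index with the empirical leader, as Veto-UCB does, appears for example in [3].

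## 2 Preliminaries

There is an arm set $\mathcal K=\{1,\dots,K\}$ and an agent set $\mathcal M=\{1,\dots,M\}$. Agent $m$ has a local arm set $\mathcal K^{(m)}$ of size at least two. The set of agents holding arm $k$ is $\mathcal M_k\ne\emptyset$.

An *instance* is a vector $\mu\in(0,b)^K$ with distinct coordinates. In round $t$, agent $m$ pulls $k_t^{(m)}\in\mathcal K^{(m)}$ and draws an independent reward from $\mathcal N(\mu(k_t^{(m)}),1)$. Other known variances follow by rescaling. Our upper bounds use only that the rewards are 1-sub-Gaussian.

An algorithm chooses the arms of each round from the earlier observations of all agents. It may be randomized and may know $T$. Let $k_*^{(m)}$ be the best arm of agent $m$, and define
$$\Delta_{m,k}=\mu(k_*^{(m)})-\mu(k),\qquad R_m(T)=\sum_{t\le T}\Delta_{m,k_t^{(m)}},\qquad R(T)=\sum_mR_m(T).$$
We write $n_{m,k}$ for the number of pulls of $k$ by $m$, and $n_k=\sum_m n_{m,k}$.

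**Homogeneous settings.** Here $\mathcal K^{(m)}=\mathcal K$ for all $m$. In the analysis we label the arms so that $\mu(1)>\dots>\mu(K)$.

**Heterogeneous settings.** Here the local arm sets are arbitrary, so the homogeneous setting is a special case. Let $\mathcal S(\mu)$ be the set of arms that are best for no agent. For $k\in\mathcal S(\mu)$, let $\Delta_k=\min_{m\in\mathcal M_k}\Delta_{m,k}$, and let $\Gamma_k(\mu)$ be the set of minimizers. An algorithm is *efficient* if, without attack, every instance satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\le V_0(\mu):=\sum_{k\in\mathcal S(\mu)}\frac2{\Delta_k}.$$
This is the optimal constant [16, 19], as also follows from Theorem 3(a).

**Threat model.** We use the model of [1]. The attacker has a target set $\mathcal D\subseteq\mathcal M$, unknown to the agents. After seeing the actions and rewards of a round, it may alter the rewards of the agents in $\mathcal D$ arbitrarily. The cost $C(T)$ is the sum of the absolute alterations.

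Our upper bounds hold even if the attacker knows all future rewards. Our attacks know $\mu$ and $T$, and only subtract constants from the first few observations of certain arms.

Asymptotic notation refers to $T\to\infty$ with the arm sets and the instance fixed. Implied constants in upper bounds do not depend on the attack.

## 3 Limits of Attacks in Homogeneous Settings

**The Veto-UCB algorithm.** The attack of [1] succeeds because an arm is abandoned on the strength of its pooled mean, which one agent can shift. Veto-UCB uses pooled means to choose the arms to exploit. To abandon an arm, however, it requires separate evidence from individual agents.

We state the algorithm for general arm sets. A *weight rule* maps an arm $k$ and a gap vector $g\in[0,\infty)^{\mathcal M_k}$ to weights $w_{m,h}\in[0,1]$, for $m,h\in\mathcal M_k$, such that $\sum_mw_{m,h}\ge1$ for every $h$. The weight $w_{m,h}$ is agent $m$'s share of the evidence that $k$ is suboptimal for agent $h$.

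The *even rule* puts $\Gamma=\arg\min_hg_h$ and $w_{m,h}=\mathbf 1\{m\in\Gamma\}/|\Gamma|$. In homogeneous settings, all its weights equal $1/M$.

> **Algorithm 1: Veto-UCB.** Time is divided into blocks of $K$ rounds. In block 1, every agent pulls each of its arms at least once. In block $s\ge2$:
>
> 1. From the observed rewards, compute each agent's own means $\hat\mu_{m,k}$ and the pooled means $\hat\mu(k)$.
> 2. The *leader* of agent $m$ is $a_m=\arg\max_{k\in\mathcal K^{(m)}}\hat\mu(k)$, with ties broken by index.
> 3. For each arm $k$ that is nobody's leader, apply the weight rule to $g_h=\hat\mu(a_h)-\hat\mu(k)$. Agent $m\in\mathcal M_k$ casts a *veto* for $k$ if some $h\in\mathcal M_k$ with $w_{m,h}>0$ satisfies
> $$(\hat\mu_{m,k})_++\sqrt{\frac{2w_{m,h}\log s}{n_{m,k}}}>\hat\mu(a_h).\tag{1}$$
> 4. In round $j$ of the block, agent $m$ pulls arm $j$ if it cast a veto for $j$, and pulls $a_m$ otherwise.

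For $1\le f\le M$ and $c\ge0$, put $\varphi=f/M$, $r=\mu(1)/\mu(2)$, and
$$J(c)=(1-\varphi)r^2+\varphi\Big(r-\frac{c\,\mu(2)}{2\varphi}\Big)_+^2,\qquad \rho=1-(1-\varphi)r^2 .$$

**Theorem 1.** *Consider a homogeneous instance.*

*(a) For every efficient algorithm and every $T$, there is an attack on $f$ agents with $C(T)\le c\log T$ under which, with probability at least $T^{-J(c)-o(1)}$, every agent pulls arm 2 at least $T-\sqrt T$ times. For $c=2\varphi r/\mu(2)$, this gives $\mathbb ER(T)\ge T^{\rho-o(1)}$.*

*(b) Veto-UCB with the even rule is efficient. For every $\gamma>0$ and every attack on at most $f$ agents with $C(T)\le c\log T$,*
$$\Pr(R(T)\ge\gamma T)\le T^{-J(c)+o(1)}.$$
*For every $\varepsilon>0$ and every attack on at most $f$ agents, whatever its cost,*
$$\mathbb ER(T)=O\big(T^{\rho_++\varepsilon}+\mathbb EC(T)\big).$$

Thus logarithmic cost can force polynomial regret on all efficient algorithms exactly when $f/M>1-(\mu(2)/\mu(1))^2$. For $f<M$ we have $\rho<f/M$, and $\rho\to f/M$ as $r\to1$. This gives the worst case over instances.

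**Corollary 1.** *In homogeneous settings, Veto-UCB with the even rule has expected regret $O(T^{f/M}+\mathbb EC(T))$ on every instance, under every attack on $f\ge1$ agents. No efficient algorithm satisfies such a bound with a smaller exponent, for any $f$.*

*Proof Challenge and Key Idea.* An efficient algorithm abandons an arm after collecting $\log T$ units of log-likelihood evidence against it. Some $f$ agents supply at least a fraction $f/M$ of this evidence, and the attacker can forge that part. The rest arises by chance with probability about $T^{-(1-f/M)}$ when the two best means are close. In that event the regret is linear.

The converse must also exclude attacks that inflate a leader or change who explores. Our analysis is therefore pathwise. An arm that keeps being pulled soon has an accurate pooled mean unless the attacker keeps paying. A lasting mistake thus requires every responsible agent to withhold its veto. For an agent outside $\mathcal D$, this implies a rare event about its own unaltered rewards, and these events are independent across agents.

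## 4 Limits of Attacks in Heterogeneous Settings

### 4.1 Attack Objectives

As in [1], the attacker selects a nonempty set $\mathcal K_0$ of arms to suppress. The set must be free of conflicts, meaning that $\mathcal K^{(m)}\setminus\mathcal K_0\ne\emptyset$ for every $m$. Let $k_0^{(m)}$ be the best arm in $\mathcal K^{(m)}\setminus\mathcal K_0$. For $k\in\mathcal K_0$, define
$$\theta_k=\min_{m\in\mathcal M_k}\mu(k_0^{(m)}),\qquad \mathcal G(k)=\{m\in\mathcal M_k:\mu(k_0^{(m)})=\theta_k\}.$$
Removing from $\mathcal K_0$ an arm with $\mu(k)<\theta_k$ changes no $k_0^{(m)}$. We therefore require $\mu(k)>\theta_k$ for all $k\in\mathcal K_0$, and call such a set an *objective*.

Fix a sequence $\tau_T=o(T)$ with $\tau_T/\log T\to\infty$. An attack *succeeds* if every agent $m$ pulls $k_0^{(m)}$ at least $T-\tau_T$ times. All agents whose best arm lies in $\mathcal K_0$ then suffer linear regret, and there is at least one such agent.

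### 4.2 Target Agents and Attack Cost

For an objective $\mathcal K_0$, define
$$\mathcal G_*=\bigcup_{k\in\mathcal K_0}\mathcal G(k),\qquad c_*=\sum_{k\in\mathcal K_0}\frac{2\mu(k)}{\theta_k^2}.$$
The set $\mathcal G_*$ resembles the output of Target Agents Selection in [1], which also looks for agents with the worst alternative arm. Here the minimum runs over all holders of $k$, and all minimizers are included. For a target set $\mathcal D$, let
$$u(\mathcal D)=\min_{\text{objectives }\mathcal K_0}\ \sum_{k\in\mathcal K_0}\frac{|\mathcal G(k)\setminus\mathcal D|}{|\mathcal G(k)|}.$$

**Theorem 2.** *Fix the arm sets, an instance and an objective.*

*(a) If $\mathcal D\supseteq\mathcal G_*$ and $c>c_*$, one attack on $\mathcal D$ with $C(T)\le c\log T$ succeeds against every efficient algorithm with probability $T^{-o(1)}$. If $\mathcal D$ contains all holders of the arms in $\mathcal K_0$, the probability tends to 1.*

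*(b) Both conditions are needed against Veto-UCB with the even rule, which is efficient. If $\mathcal D\not\supseteq\mathcal G_*$, an attack with a budget of $o(T)$ succeeds with probability $O(T^{-1/M})$. If $c<c_*$, an attack with $C(T)\le c\log T$ succeeds with probability $T^{-\Omega(1)}$, even when $\mathcal D=\mathcal M$.*

*(c) Under every attack on $\mathcal D$, the same algorithm satisfies*
$$\mathbb ER(T)=O\big(T^{(1-u(\mathcal D))_+}+\log T+\mathbb EC(T)\big).$$

Either $u(\mathcal D)=0$ or $u(\mathcal D)\ge1/M$, so target sets fall into two classes. If $\mathcal D$ contains $\mathcal G_*$ for some objective, logarithmic cost forces expected regret $T^{1-o(1)}$ on every efficient algorithm. Otherwise, Veto-UCB keeps the exponent at most $1-1/M$.

**The target arm attack.** In a homogeneous system, steering all agents to arm $K$ is the objective $\mathcal K_0=\{1,\dots,K-1\}$. Then
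$$\mathcal G_*=\mathcal M,\qquad c_*=\frac{2}{\mu(K)^2}\sum_{k<K}\mu(k)>\frac{2(K-1)}b .$$
To obtain the high-probability guarantee of [1, Theorem 1] against all efficient algorithms, one must attack all $M$ agents and pay $(c_*-o(1))\log T$. Any constant above $c_*$ suffices. In this sense the order $K\log T$ is optimal, and the $\sqrt{\log T}$ cost of [6] does not extend. This cost bound uses the known lower bound on the means, which is part of the model in [1].

**One agent can suffice.** Suppose each agent holds one shared arm and one private arm, and the shared arm is best. The only objective is to suppress the shared arm, and $\mathcal G_*$ consists of the agent with the worst private arm. Attacking that agent gives each of the $M$ agents expected regret $T^{1-o(1)}$ under every efficient algorithm. Attacking all the other $M-1$ agents leaves Veto-UCB with regret $O(\log T+\mathbb EC(T))$.

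### 4.3 The Price of Protection

We now allow extra exploration. A *specification* assigns an exponent $e(\mathcal D,h)\in[0,1]$ to each target set $\mathcal D$ and agent $h$, with $e(\emptyset,h)=0$. An algorithm *meets* $e$ if
$$\mathbb ER_h(T)\le T^{e(\mathcal D,h)+o(1)}$$
for every instance, every $\mathcal D$ and $h$, and every attack on $\mathcal D$ with a budget of $O(\log T)$.

For $g\in(0,\infty)^{\mathcal M_k}$, let $v_{e,k}(g)$ be the value of the linear program
$$\min_{x\ge0}\ \sum_{m\in\mathcal M_k}g_mx_m\quad\text{subject to}\quad\frac{g_h^2}2\sum_{m\in\mathcal M_k\setminus\mathcal D}x_m\ge1-e(\mathcal D,h)\quad\text{for all }\mathcal D\subseteq\mathcal M,\ h\in\mathcal M_k.\tag{2}$$
The value is $\infty$ if the program is infeasible. Put
$$V_e(\mu)=\sum_{k\in\mathcal S(\mu)}v_{e,k}\big((\Delta_{m,k})_{m\in\mathcal M_k}\big).$$
Call $e$ *feasible* if all these programs are feasible. This means that $e(\mathcal D,h)=1$ whenever $h\in\mathcal M_k\subseteq\mathcal D$ for some $k$.

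**Theorem 3.** *Fix any system of arm sets and any specification $e$.*

*(a) Every algorithm that meets $e$ has attack-free regret satisfying $\liminf_T\mathbb ER(T)/\log T\ge V_e(\mu)$ on every instance.*

*(b) Let $e$ be feasible and $\varepsilon>0$. With a suitable weight rule, Veto-UCB has attack-free regret satisfying $\limsup_T\mathbb ER(T)/\log T\le(1+\varepsilon)V_e(\mu)$ on every instance. Under every attack on every $\mathcal D$, it satisfies*
$$\mathbb ER_h(T)=O\big(T^{e(\mathcal D,h)}+\log T+\mathbb EC(T)\big)\quad\text{for all }h.$$
*If the weight rule may depend on $T$, this also holds with $\varepsilon=0$.*

The next corollary evaluates three natural specifications. Exponents that are not mentioned equal 1.

**Corollary 2.**

*(a) In homogeneous settings, let $e(\mathcal D,h)=e_{|\mathcal D|}$. Then $e$ can be met with attack-free regret at most $(\alpha+o(1))V_0(\mu)\log T$ if and only if*
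$$e_f\ge1-\alpha(1-f/M)\quad\text{for all }0\le f\le M.$$
*In particular, exponent 0 against $f<M$ target agents costs exactly the factor $M/(M-f)$.*

*(b) Let $e(\mathcal D,h)=0$ when $|\mathcal D|\le f$ and $h\notin\mathcal D$. Then $V_e\le(f+1)V_0$ for all arm sets, and the factor $f+1$ is attained.*

*(c) Let $e(\mathcal D,h)=0$ for all $h$ when $|\mathcal D|\le f$, and suppose every arm has more than $f$ holders. If $\Delta_{(1),k}\le\Delta_{(2),k}\le\cdots$ are the gaps of the holders of $k$, then*
$$V_e(\mu)=\sum_{k\in\mathcal S(\mu)}\frac2{\Delta_k^2}\ \min_{f<j\le|\mathcal M_k|}\frac{\Delta_{(1),k}+\dots+\Delta_{(j),k}}{j-f}.$$
*The ratio $V_e/V_0$ is unbounded already for $f=1$ and $M=K=3$.*

Stopping an attack from spreading beyond its targets therefore has a bounded price. Protecting the targets as well can be arbitrarily more expensive.

## 5 Concluding Remarks

The damage an attacker can force is governed by the share of exploration done outside its target set. Efficiency allows this exploration to be spread evenly in homogeneous systems, which gives the exponent $f/M$. In heterogeneous systems, efficiency can force it onto a single agent.

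Our results are asymptotic for a fixed instance. We have not optimized the dependence of lower-order terms on $M$, $K$ and the gaps, or the coefficient of $C(T)$. Veto-UCB also communicates after every block, and it is open whether the same exponents can be attained with $O(\log\log T)$ messages.

## Appendix A. Proofs

### A.1 Analysis of Veto-UCB

Let $\Delta_{\min}$ be the smallest distance between two means, and fix $0<\eta\le\Delta_{\min}/4$. Draw the pre-attack rewards of each pair $(m,k)$ in advance. Let $Z_{m,k}(n)$ be the sum of the first $n$ of them, minus $n\mu(k)$. Define
$$G=\sum_{m,k}\sup_{n\ge0}\big(|Z_{m,k}(n)|-\eta n/2\big),\qquad N=\big\lceil2(G+C(T))/\eta\big\rceil.$$
Ville's inequality for the supermartingales $\exp(\pm\eta Z_{m,k}(n)-\eta^2n/2)$ shows that each supremum exceeds $y$ with probability at most $2e^{-\eta y}$. Hence
$$\mathbb EN\le1+\frac{4MK}{\eta^2}+\frac{2\,\mathbb EC(T)}\eta,\qquad \Pr(G>\sqrt T)\le2MKe^{-\eta\sqrt T/(MK)}.\tag{3}$$
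Up to time $T$, an individual or pooled mean of $n$ observations has error at most $\eta/2+(G+C(T))/n$. This is at most $\eta$ when $n\ge N$, and we then call the mean *accurate*.

We consider the complete blocks $2,\dots,B$, where $B=\lfloor T/K\rfloor$. At most $2K$ rounds lie outside them. Call a block *settled* if every arm pulled in it has $n_k\ge N$ at its start. Each unsettled block increases a count that is below $N$, so at most $KN$ blocks are unsettled.

Agent $m$ pulls its leader in round $a_m$ of every block. In a settled block, the pooled means of all leaders are therefore accurate, and are ordered like their true means.

**Lemma 1.** *Let $s$ be a settled block, and let $m,h\in\mathcal M_k$.*

*(a) If $\mu(k)>\mu(a_h)$, then $k$ is not pulled in the block, and so is nobody's leader. If also $w_{m,h}>0$, then*
$$(\hat\mu_{m,k})_++\sqrt{2w_{m,h}\log s/n_{m,k}}\le\mu(a_h)+\eta.\tag{4}$$

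*(b) If $m$ casts a veto for $k$ because (1) holds for $h$, and $n_{m,k}\ge N$, then*
$$n_{m,k}<\frac{2w_{m,h}\log T}{(\mu(a_h)-\mu(k)-2\eta)^2}\le\frac{8\log T}{\Delta_{\min}^2}.$$

*Proof.* (a) If $k$ were pulled, its pooled mean would be accurate. Then $\hat\mu(k)>\hat\mu(a_h)$, contrary to the choice of $a_h$. So $k$ is not a leader and receives no veto. Thus (1) fails, which gives (4).

(b) Arm $k$ is pulled and differs from $a_h$, so $\mu(k)\le\mu(a_h)-\Delta_{\min}$ by (a). Substitute $(\hat\mu_{m,k})_+\le\mu(k)+\eta$ and $\hat\mu(a_h)\ge\mu(a_h)-\eta$ into (1). ∎

Let $F_h$ count the settled blocks with $a_h\ne k_*^{(h)}$. In the other settled blocks, agent $h$ incurs regret only through its vetoes. Each veto for $k$ increases $n_{h,k}$ by one, so Lemma 1(b) gives
$$R_h(T)\le bK\Big(2+KN+F_h+N+\frac{8\log T}{\Delta_{\min}^2}\Big).\tag{5}$$

The next lemma bounds the probability of (4) when the attacker spends at most $\beta$ on the pair $(m,k)$.

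**Lemma 2.** *For $0<\theta<\mu(k)$, $v>0$ and $\beta\ge0$, define the event*
$$A_{m,k}(\theta,v,\beta)=\Big\{\exists n\ge1:\ \Big(\mu(k)+\frac{Z_{m,k}(n)-\beta}n\Big)_++\sqrt{\frac{2v}n}\le\theta\Big\}.$$
*There is $\kappa\ge1$, depending only on $\mu(k)$ and $\theta$, such that*
$$\Pr\big(A_{m,k}(\theta,v,\beta)\big)\le\kappa(1+\sqrt v)\exp\Big(-v\Big(\frac{\mu(k)}\theta-\frac{\beta\theta}{2v}\Big)_+^2\Big).$$

*Proof.* Put $a=\mu(k)-\theta$. Any $n$ witnessing the event satisfies $n\ge n_0:=2v/\theta^2$ and
$$-Z_{m,k}(n)/\sqrt n\ge q(n):=a\sqrt n+\sqrt{2v}-\beta/\sqrt n.$$
We have $q(n_0)=\sqrt{2v}\,\big(\mu(k)/\theta-\beta\theta/(2v)\big)$. The claim is trivial if $q(n_0)\le0$. Otherwise $q(n)^2\ge q(n_0)^2+a^2(\sqrt n-\sqrt{n_0})^2$ for $n\ge n_0$. A union bound shows that the probability is at most
$$\sum_{n\ge n_0}e^{-q(n)^2/2}\le e^{-q(n_0)^2/2}\Big(1+\int_0^\infty2(y+\sqrt{n_0})e^{-a^2y^2/2}\,dy\Big).$$
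The last factor is at most $\kappa(1+\sqrt v)$. ∎

These events involve only pre-attack rewards, so they are independent across pairs $(m,k)$. They grow with $\theta$ and $\beta$ and shrink with $v$.

For each arm $k$ other than the worst, let $\mu^-(k)$ be the largest mean below $\mu(k)$. Fix $\eta_0\in[\eta,\Delta_{\min}/4]$ and set
$$Y_{m,k}=\sup\{v>0:\ A_{m,k}(\mu^-(k)+\eta_0,v,0)\text{ occurs}\},\qquad\sup\emptyset=0.$$
In the situation of Lemma 1(a), every $m\in\mathcal M_k\setminus\mathcal D$ satisfies
$$Y_{m,k}\ge w_{m,h}\log s.\tag{6}$$
By Lemma 2, $\mathbb Ee^{\lambda Y_{m,k}}<\infty$ whenever
$$0<\lambda<\lambda_k:=\Big(\frac{\mu(k)}{\mu^-(k)+\eta_0}\Big)^2,$$
and $\lambda_k>1$. Let $I$ be a set of pairs whose arms all satisfy $\lambda<\lambda_k$. Independence and Markov's inequality give
$$\Pr\Big(\sum_{(m,k)\in I}Y_{m,k}\ge u\log s\Big)=O(s^{-\lambda u}).\tag{7}$$

For $k\in\mathcal S(\mu)$, define
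$$\bar x_{m,k}(\eta)=\sup\frac{2w_{m,h}(g)}{(\Delta_{h,k}-2\eta)^2}.$$
The supremum runs over $h\in\mathcal M_k$ and over the gap vectors $g_i=\mu'(k_*^{(i)})-\mu'(k)$ with $\|\mu'-\mu\|_\infty\le\eta$.

**Lemma 3.** *The following bounds hold with constants independent of the weight rule.*

*(a) Let $k=k_*^{(h)}$, and suppose the weights for arm $k$ always satisfy $\sum_{m\in\mathcal M_k\setminus\mathcal D}w_{m,h}\ge u$. Then, for $0<\lambda<(\mu(k)/\mu^-(k))^2$ and every attack on $\mathcal D$,*
$$\mathbb ER_h(T)=O\Big(\sum_{s\le T}s^{-\lambda u}+\log T+\mathbb EC(T)\Big).$$

*(b) Without attack, uniformly in $\eta\le\Delta_{\min}/4$,*
$$\mathbb ER(T)\le\log T\sum_{k\in\mathcal S(\mu)}\sum_{m\in\mathcal M_k}\Delta_{m,k}\,\bar x_{m,k}(\eta)+O(\eta^{-2}).$$
*In particular, the even rule is efficient.*

*Proof.* (a) Choose $\eta=\eta_0$ so small that $\lambda<\lambda_k$. By (6) and (7), block $s$ counts towards $F_h$ with probability $O(s^{-\lambda u})$. Now apply (3) and (5).

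(b) Apply the same argument with $\eta_0=\Delta_{\min}/4$, $\mathcal D=\emptyset$, $u=1$ and some $\lambda>1$. It gives $\mathbb EF_h=O(1)$ for all $h$, uniformly in $\eta$. Together with (3), this shows that blocks which are unsettled or have a wrong leader contribute $O(\eta^{-2})$ to the expected regret.

In the remaining blocks, all regret comes from vetoes for arms in $\mathcal S(\mu)$. When $k$ receives a veto in such a block, the pooled means of $k$ and of all leaders are accurate. By Lemma 1(b), agent $m$ casts at most $N+\bar x_{m,k}(\eta)\log T$ such vetoes for $k$. This proves the bound.

Every $g$ in the definition of $\bar x_{m,k}$ has $\arg\min_ig_i=\Gamma_k(\mu)$. For the even rule, therefore,
$$\bar x_{m,k}(\eta)=\frac{2\cdot\mathbf 1\{m\in\Gamma_k(\mu)\}}{|\Gamma_k(\mu)|(\Delta_k-2\eta)^2}.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

### A.2 Change of Measure

A *shift attack* on $\mathcal D$ subtracts a constant $d_k$ from the first $\ell_k$ observations of arm $k$ made by agents in $\mathcal D$. Observations are ordered by round and then by agent.

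Let $P$ be the law of the observed history on instance $\nu$ without attack. Let $Q$ be its law on instance $\mu$ under a shift attack. For each pull of an arm $k$, let $\zeta$ equal $\mu(k)-\nu(k)$ minus the shift applied to that pull. Each $\zeta$ is determined before the reward is drawn. Put $H=\frac12\sum\zeta^2$, summed over all pulls.

**Lemma 4.** *Every event $E$ with $P(E)>0$ satisfies*
$$Q(E)\ge P(E)\exp\Big(-\mathbb E_P[H\mid E]-\sqrt{2\,\mathbb E_PH/P(E)}\Big).$$

*Proof.* The Gaussian likelihood ratio is $dQ/dP=e^{W-H}$, where $W=\sum\zeta\,(X-\nu(k))$ and $X$ is the observed reward of the pull. Under $P$, $W$ is a sum of martingale differences with $\mathbb E_PW^2=2\mathbb E_PH$. Jensen's inequality gives $Q(E)\ge P(E)\exp(\mathbb E_P[W-H\mid E])$. Cauchy–Schwarz gives $|\mathbb E_P[W\mid E]|\le\sqrt{\mathbb E_PW^2/P(E)}$. ∎

In every application below, $\zeta$ is bounded and vanishes on arms outside $\mathcal S(\nu)$. Along the horizons considered, the regret on $\nu$ is $O(\log T)$ and $P(E)$ is bounded away from zero. Then $\mathbb E_PH=O(\log T)$, and Lemma 4 gives
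$$Q(E)\ge T^{-o(1)}\exp\big(-\mathbb E_P[H\mid E]\big).\tag{8}$$

**Lemma 5** (after [16, 19]). *Run an efficient algorithm on $\nu$ without attack, and let $k\in\mathcal S(\nu)$. With gaps computed in $\nu$ and counts taken at time $T$,*
$$\frac{n_k}{\log T}\to\frac2{\Delta_k^2},\qquad\frac{n_{m,k}}{\log T}\to0\quad\text{for }m\notin\Gamma_k(\nu),$$
*both in probability.*

*Proof.* Suppose that for some $y<2/\Delta_k^2$, the event $E=\{n_k\le y\log T\}$ has probability bounded away from zero along a subsequence. Obtain $\mu$ from $\nu$ by raising arm $k$ by $d=\Delta_k+\varepsilon$. Choose $\varepsilon>0$ so small that $\mu$ is an instance and $yd^2/2<1$.

With no attack, (8) gives $Q(E)\ge T^{-yd^2/2-o(1)}$. On $E$, the agents in $\Gamma_k(\nu)$ have linear regret under $\mu$. This contradicts efficiency, so $P(n_k\le y\log T)\to0$ for all such $y$.

Now consider
$$U_k=\frac{\Delta_kn_k}{\log T}+\sum_{m\in\mathcal M_k}\frac{(\Delta_{m,k}-\Delta_k)\,n_{m,k}}{\log T}.$$
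We have shown that $\mathbb E(2/\Delta_k-U_k)_+\to0$ for every $k\in\mathcal S(\nu)$. Efficiency gives $\limsup\sum_k\mathbb E(U_k-2/\Delta_k)\le0$. Hence $U_k\to2/\Delta_k$ in $L^1$. The first term of $U_k$ is asymptotically at least $2/\Delta_k$ in probability, and the other terms are nonnegative. Both claims follow. ∎

### A.3 Proof of Theorem 1

**(a)** Fix $0<z<\min\{1,\mu(K)\}$. Let $\nu$ equal $\mu$, except that $\nu(1)=z$. Arm 2 is optimal in $\nu$. Put $y=2/(\mu(2)-z)^2$.

Let $E_0$ be the event that every agent pulls arm 2 at least $T-\sqrt T$ times and that
$$(1-z)y\log T\le n_1\le(1+z)y\log T.$$
Markov's inequality and Lemma 5 give $P(E_0)\to1$.

On $E_0$, some $f$ agents together pull arm 1 at least $\ell=\lfloor\varphi(1-z)y\log T\rfloor$ times. So for each $T$ there is a deterministic set $\mathcal D$ of size $f$ such that
$$E=E_0\cap\Big\{\sum_{m\in\mathcal D}n_{m,1}\ge\ell\Big\}\quad\text{satisfies}\quad P(E)\ge P(E_0)\Big/\binom Mf.$$

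Subtract $d=\min\{\mu(1)-z,\ c/(\varphi y)\}$ from the first $\ell$ observations of arm 1 made by $\mathcal D$. This costs at most $c\log T$. On $E$,
$$H\le\frac\ell2(\mu(1)-z-d)^2+\frac{(1+z)y\log T-\ell}2(\mu(1)-z)^2=:(J_z+o(1))\log T.$$
By (8), $Q(E)\ge T^{-J_z-o(1)}$.

As $z\to0$, we have $y\to2/\mu(2)^2$ and $d\to\min\{\mu(1),c\mu(2)^2/(2\varphi)\}$, so $J_z\to J(c)$. Letting $z$ tend to zero sufficiently slowly with $T$ proves the probability bound. The regret bound follows because $J(2\varphi r/\mu(2))=1-\rho$.

**(b)** Efficiency is Lemma 3(b). The bound on expected regret is Lemma 3(a), with $u=1-\varphi$ and $\lambda$ close to $r^2$.

For the probability bound, enlarge $\mathcal D$ so that $|\mathcal D|=f$. By (3), we may restrict to $G\le\sqrt T$. If $R(T)\ge\gamma T$ and $T$ is large, then (5) gives $F_h\ge\gamma'T$ for some $h$ and a constant $\gamma'>0$. So some settled block $s\ge\gamma'T$ has a leader other than arm 1.

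Put $\theta=\mu(2)+\eta$ and $v=\log(\gamma'T)/M$. Let $\beta_m$ be the total cost spent on the pair $(m,1)$, rounded up to an integer. By (4), the event $A_{m,1}(\theta,v,\beta_m)$ occurs for every $m$.

We have $\beta_m=0$ outside $\mathcal D$ and $\sum_m\beta_m\le c\log T+M$. There are $T^{o(1)}$ such integer vectors. For each fixed vector, Lemma 2, independence and convexity bound the probability that all $M$ events occur by
$$T^{o(1)}\exp\Big(-v(M-f)\frac{\mu(1)^2}{\theta^2}-vf\Big(\frac{\mu(1)}\theta-\frac{\theta(c\log T+M)}{2vf}\Big)_+^2\Big).$$
Take a union bound over the vectors, use $v\sim(\log T)/M$, and let $\eta\to0$. ∎

### A.4 Proof of Theorem 2

**(a)** Choose $0<z<\min_k\mu(k)$ so small that
$$\sum_{k\in\mathcal K_0}\frac{2\mu(k)}{(\theta_k-z)^2}\le c.$$
Let $\nu$ agree with $\mu$ outside $\mathcal K_0$ and take distinct values in $(0,z)$ on $\mathcal K_0$. In $\nu$, the best arm of agent $m$ is $k_0^{(m)}$. Each $k\in\mathcal K_0$ lies in $\mathcal S(\nu)$, with $\Gamma_k(\nu)=\mathcal G(k)$ and $\Delta_k>\theta_k-z$.

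For each $k\in\mathcal K_0$, subtract $\mu(k)-\nu(k)$ from the first $\ell_k=\lfloor2\log T/(\theta_k-z)^2\rfloor$ observations of $k$ made by $\mathcal D$. This attack costs at most $c\log T$ and does not depend on the algorithm.

For $\varepsilon>0$, let $E$ be the event that:

- every agent $m$ pulls $k_0^{(m)}$ at least $T-\tau_T$ times;
- $n_k\le\ell_k$ for every $k\in\mathcal K_0$;
- agents outside $\mathcal D$ pull arms of $\mathcal K_0$ at most $\varepsilon\log T$ times in total.

Since $\mathcal D\supseteq\mathcal G_*$, Markov's inequality and Lemma 5 give $P(E)\to1$. On $E$, only the pulls in the third item have $\zeta\ne0$, so $H\le(b^2\varepsilon/2)\log T$. As $\varepsilon$ is arbitrary, (8) shows that the attack succeeds with probability $T^{-o(1)}$.

If $\mathcal D$ contains all holders of the arms in $\mathcal K_0$, then $dQ/dP=1$ on $E$. Hence $Q(E)=P(E)\to1$.

**(b)** Efficiency is Lemma 3(b). By (3), we may restrict to $G\le\sqrt T$. Then only $o(T)$ blocks are unsettled.

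If the attack succeeds, at most $M\tau_T$ blocks contain a pull by some agent $m$ of an arm other than $k_0^{(m)}$. For large $T$, there is therefore a settled block $s\ge B/2$ with $a_m=k_0^{(m)}$ for all $m$.

In that block the leaders are correctly ordered. For each $k\in\mathcal K_0$, the even rule thus assigns weight $1/|\mathcal G(k)|$ to each agent in $\mathcal G(k)$. Put $v_k=\log(B/2)/|\mathcal G(k)|$. By Lemma 1(a) with $h\in\mathcal G(k)$, the event
$$A_{m,k}(\theta_k+\eta,v_k,\beta)\tag{9}$$
occurs for every $k\in\mathcal K_0$, every $m\in\mathcal G(k)$, and every $\beta$ at least the cost spent on $(m,k)$.

If $\mathcal D\not\supseteq\mathcal G_*$, choose such a pair with $m\notin\mathcal D$ and take $\beta=0$. Since $\mu(k)>\theta_k+\eta$ and $|\mathcal G(k)|\le M$, Lemma 2 bounds the probability by $O(T^{-1/M})$.

Now suppose $C(T)\le c\log T$ with $c<c_*$. The numbers
$$\beta_{m,k}=\frac c{c_*}\cdot\frac{2\mu(k)\log T}{|\mathcal G(k)|\,\theta_k^2}\qquad(k\in\mathcal K_0,\ m\in\mathcal G(k))$$
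sum to $c\log T$. So (9) occurs with $\beta=\beta_{m,k}$ for at least one pair. For every pair,
$$\frac{\mu(k)}{\theta_k+\eta}-\frac{\beta_{m,k}(\theta_k+\eta)}{2v_k}\ \longrightarrow\ \frac{\mu(k)}{\theta_k+\eta}\Big(1-\frac c{c_*}\cdot\frac{(\theta_k+\eta)^2}{\theta_k^2}\Big),$$
which is positive for small $\eta$. Lemma 2 and a union bound over pairs give probability $T^{-\Omega(1)}$.

**(c)** Consider a settled block $s$ with a wrong leader, and set
$$\mathcal K_0=\{k:\ \mu(k)>\mu(a_h)\text{ for some }h\in\mathcal M_k\}.$$
This set is nonempty, and by Lemma 1(a) it contains no leader. It follows that $\mathcal K_0$ is an objective, with $k_0^{(m)}=a_m$ for all $m$.

As in (b), the weights of each $k\in\mathcal K_0$ are uniform on $\mathcal G(k)$. By (6),
$$\sum_{m\notin\mathcal D}\sum_kY_{m,k}\ge u(\mathcal D)\log s.$$
By (7), this has probability $O(s^{-\lambda u(\mathcal D)})$ for some $\lambda>1$. Summing over $s$ gives $\mathbb EF_h=O(T^{(1-u(\mathcal D))_+})$ for every $h$. The claim follows from (3) and (5). ∎

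### A.5 Proof of Theorem 3

**(a)** Fix an instance $\nu$ on which the lower limit is finite, and compute gaps in $\nu$. Pass to a subsequence that attains the lower limit and along which $\mathbb E_Pn_{m,k}/\log T\to x_{m,k}$ for all $k\in\mathcal S(\nu)$ and $m\in\mathcal M_k$. The lower limit is at least $\sum\Delta_{m,k}x_{m,k}$. It therefore suffices to show that each vector $(x_{m,k})_m$ is feasible for (2).

Fix $k\in\mathcal S(\nu)$, $h\in\mathcal M_k$ and $\mathcal D$. Obtain an instance $\mu$ from $\nu$ by raising arm $k$ by $d=\Delta_{h,k}+\varepsilon$, for small $\varepsilon>0$. Put $X=\sum_mx_{m,k}$ and take $L>X$. Subtract $d$ from the first $\lfloor L\log T\rfloor$ observations of $k$ made by $\mathcal D$. This costs $O(\log T)$.

Let $E=\{n_k\le L\log T\}$. Markov's inequality gives $P(E)\ge1-X/L-o(1)$. On $E$ we have $H=\frac{d^2}2\sum_{m\notin\mathcal D}n_{m,k}$, so
$$\mathbb E_P[H\mid E]\le\Big(\frac{d^2\sum_{m\in\mathcal M_k\setminus\mathcal D}x_{m,k}}{2(1-X/L)}+o(1)\Big)\log T.$$
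Also on $E$, the regret of agent $h$ under $\mu$ is at least $\varepsilon(T-L\log T)$. The algorithm meets $e$, so (8) implies
$$e(\mathcal D,h)\ge1-\frac{d^2\sum_{m\in\mathcal M_k\setminus\mathcal D}x_{m,k}}{2(1-X/L)}.$$
Letting $L\to\infty$ and $\varepsilon\to0$ gives the constraint in (2).

**(b)** We first choose nearly optimal solutions of (2) that vary continuously with $g$. Let $\chi=(1+\varepsilon)^{1/6}$, and suppose $\chi^{-1}<g'_m/g_m<\chi$ for all $m$. If $x$ is optimal at $g$, then $\chi^2x$ is feasible at $g'$, and its cost there is at most $\chi^3v_{e,k}(g)$. Exchanging $g$ and $g'$ shows that $v_{e,k}(g)\le\chi^3v_{e,k}(g')$.

So $\chi^2x$ is feasible and $(1+\varepsilon)$-optimal on a neighbourhood of $g$. Both properties are preserved by convex combinations. A partition of unity therefore gives a continuous map $g\mapsto x^{\varepsilon,k}(g)$ that is feasible and $(1+\varepsilon)$-optimal on all of $(0,\infty)^{\mathcal M_k}$.

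Define
$$w_{m,h}(g)=\min\big\{1,\ g_h^2\,x^{\varepsilon,k}_m(g)/2\big\},$$
and set all weights to 1 if $g$ has a zero coordinate. The constraints in (2) and the feasibility of $e$ give
$$\sum_{m\in\mathcal M_k\setminus\mathcal D}w_{m,h}\ge1-e(\mathcal D,h)$$
in all cases. Taking $\mathcal D=\emptyset$ shows that this is a weight rule. Lemma 3(a), with $u=1-e(\mathcal D,h)$ and some $\lambda>1$, gives the bound under attack.

For the attack-free regret, let $g^k=(\Delta_{m,k})_{m\in\mathcal M_k}$. Then
$$\bar x_{m,k}(\eta)\le\Big(\frac{\Delta_k+2\eta}{\Delta_k-2\eta}\Big)^2\sup_{\|g-g^k\|_\infty\le2\eta}x_m^{\varepsilon,k}(g).\tag{10}$$
The right side tends to $x_m^{\varepsilon,k}(g^k)$ as $\eta\to0$. Lemma 3(b) gives the constant $(1+\varepsilon)V_e(\mu)$.

Finally, suppose $T$ is known, and put $\eta_T=(\log T)^{-1/4}$. By uniform continuity, we can let $\varepsilon_T\to0$ so slowly that, for large $T$, each coordinate of each $x^{\varepsilon_T,k}$ varies by at most $\varepsilon_T$ over distances $2\eta_T$ in $[\varepsilon_T,2b]^{\mathcal M_k}$. This choice does not depend on the instance.

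Use the weight rule for $\varepsilon_T$. By (10) and Lemma 3(b) with $\eta=\eta_T$, the attack-free regret is at most
$$(V_e(\mu)+o(1))\log T+O(\sqrt{\log T}).$$
The bound under attack is unchanged, because its constants do not depend on the weight rule. ∎

### A.6 Proof of Corollary 2

**(a)** Feasibility means $e_M=1$. Averaging over permutations of the agents shows that (2) then has an optimal solution with equal coordinates. Hence
$$V_e=V_0\cdot\max_{0\le f<M}\frac{M(1-e_f)}{M-f},$$
and Theorem 3 applies.

**(b)** Order the holders of $k$ by increasing gap. Set $x_m=2/\Delta_{m,k}^2$ for the first $f+1$ holders, or for all of them if there are fewer. Set $x_m=0$ for the rest.

Let $|\mathcal D|\le f$ and $h\in\mathcal M_k\setminus\mathcal D$. If $h$ is a selected holder, then $x_h$ alone satisfies the constraint. Otherwise some selected $m$ lies outside $\mathcal D$, and $x_m\ge2/\Delta_{h,k}^2$. So $x$ is feasible, and its cost is at most $2(f+1)/\Delta_k$.

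In a homogeneous system with $M=f+1$, taking $\mathcal D=\mathcal M\setminus\{h\}$ forces $x_h\ge2/\Delta_k^2$ for every $h$. So the factor is attained.

**(c)** The constraints say that the sum of all but the $f$ largest coordinates of $x$ is at least $2/\Delta_k^2$. This condition is symmetric, so we may assume that $x$ is nonincreasing along the gap order.

Write $x=\sum_jy_j\mathbf 1_j$ with $y_j\ge0$, where $\mathbf 1_j$ is the indicator vector of the first $j$ holders. The program becomes
$$\min_{y\ge0}\ \sum_jy_j\big(\Delta_{(1),k}+\dots+\Delta_{(j),k}\big)\quad\text{subject to}\quad\sum_jy_j(j-f)_+\ge\frac2{\Delta_k^2}.$$
An optimal solution uses a single $j$, which gives the formula.

For the arm sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ with $\mu(1)>\mu(2)>\mu(3)$ and $f=1$, we have $\mathcal S(\mu)=\{3\}$ and
$$\frac{V_e}{V_0}=1+\frac{\mu(1)-\mu(3)}{\mu(2)-\mu(3)}.$$
This is unbounded as $\mu(2)\downarrow\mu(3)$. ∎
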